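# Finding the necessary constraints of a monotone variational inequality: superpolynomial lower bounds for working-set methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A working-set method solves a variational inequality with $m$ convex constraints through subproblems that keep at most $r$ constraints, and it learns about the mapping only at their solutions. Suppose that every subproblem, of any size, is determined by at most $\delta$ of its constraints. For smooth strongly monotone mappings on the orthant $R^m_+$ with condition number at most $80\delta m$, and for large $\delta$, we prove two lower bounds. Every deterministic method needs $2^{\Omega(\delta^{1/3})}$ subproblems in the worst case, even if $r=m/2$. For a suitable $m\le2\delta$, every randomized method with $r\le\delta+\delta^{1/4}$ needs $\exp(\Omega((\delta\ln\delta)^{1/3}))$ subproblems. Both bounds persist for approximate solutions when $r\ge\delta$, whereas polynomially many subproblems of size $\delta+1$ approximate the solution if the mapping is a gradient. For arbitrary convex constraints in $R^n$, we also give a deterministic method that uses $O(n^3(m/r)\ln^2m)$ subproblems when $600n^3\ln m\le r\le m$.

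*Key words:* Variational inequality problem, KKT system, working set, violator space, lower bound.

## 1. Introduction

Let $F:R^n\to R^n$ be continuous and strongly monotone, and let $g_i$, $i\in I=\{1,\dots,m\}$, be convex $C^1$ functions satisfying Slater's condition. For $G\subset I$ put
$$X_G=\{x\in R^n\mid g_i(x)\le0,\ i\in G\},\qquad X=X_I .$$
The problem VIP$(X_G,F)$ asks for $x_G\in X_G$ with
$$F(x_G)^T(x-x_G)\ge0\quad\text{for all }x\in X_G. \tag{1.1}$$
Its solution is unique and is characterized by the KKT system
$$F(x)+\sum_{i\in G}z_i\nabla g_i(x)=0,\qquad g_i(x)\le0,\quad z_i\ge0,\quad z_ig_i(x)=0\quad(i\in G). \tag{1.2}$$
We seek $x^*=x_I$. By uniqueness, $x_G=x^*$ if and only if $x_G\in X$.

Facchinei et al. [5] solve (1.2) by minimizing a merit function subject to $z\ge0$. Tong and Xiao [20] impose all constraints of $X$ as well. Since this can be expensive, they close their paper by proposing to retain only the constraints that are necessary. These constraints are not known in advance, and we study the cost of finding them.

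Let $\delta$ be the least integer such that every $G\subset I$ contains a set $B$ with $|B|\le\delta$ and $x_B=x_G$. We call $\delta$ the *combinatorial dimension*. By (1.2) and Carathéodory's theorem, $\delta\le n$.

A *working-set method of width $r$* adaptively chooses sets $G_1,G_2,\dots$ of size at most $r$. For each chosen $G$ it receives $x_G$, the multipliers, and the value and any existing derivatives of $F$ at $x_G$. It knows all the $g_i$ and may compute without limit, but it has no other access to $F$. It has finished when some $x_G$ is feasible. Dual active-set methods in the style of [9], counted by subproblems, have width $\delta+1$. Methods that evaluate $F$ at points of their own choice, such as [21], are outside this model.

The sets $\{i\mid g_i(x_G)>0\}$ form a *violator space* in the sense of Gärtner et al. [8]. Hence Clarkson's randomized algorithm [4] applies: width $O(\delta^2)$ and an expected $O(\delta\ln m)$ subproblems suffice [2]. For convex programs there are also subexponential randomized algorithms of width $\delta+1$ [16], and deterministic versions of Clarkson's algorithm exist under an additional bounded VC-dimension hypothesis [3]. This leaves two questions:

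(1) Can randomization be dispensed with if the subproblems are allowed to be large?

(2) Can the width be reduced to about $\delta$ while the number of subproblems stays polynomial?

We answer both negatively when complexity is measured in $\delta$, even for smooth, polynomially conditioned problems on an orthant. The hard problems have $n=m$.

Earlier lower bounds in this area concern particular rules [14], deterministic algorithms with a weaker improvement oracle [7], or are almost quadratic, as for deterministic algorithms on unique sink orientations [18]. To our knowledge, no superpolynomial bound was known for arbitrary randomized algorithms on violator spaces.

Section 2 shows that every partition of the subsets of $I$ into intervals is produced by a strongly monotone mapping. Section 3 proves the lower bounds. Section 4 gives polynomial methods for two cases: well-conditioned gradient mappings, and widths that are large compared with $n$. Section 5 collects the conclusions.

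We write $\|\cdot\|$ for the Euclidean norm and $1_B$ for the indicator vector of $B$. The condition number of a $\mu$-strongly monotone, $L$-Lipschitz mapping is $L/\mu$. Besides Chernoff's bounds, we use the following results.

- **Kirszbraun's theorem** [12]. A $q$-Lipschitz map from a subset of $R^m$ to $R^m$ has a $q$-Lipschitz extension to $R^m$.
- **Harris's inequality** [10]. For finitely many independent bits, conditioning on a decreasing event does not raise the probability of an increasing event.
- **The centerpoint theorem** [15, §1.4]. For $y_1,\dots,y_Q\in R^n$ there is a point $c$ such that every closed half-space containing $c$ contains at least $Q/(n+1)$ of the $y_j$.
- **The sign pattern bound** [15, §6.2]. If $N\ge v\ge2$, then $N$ polynomials of degree at most two in $v$ real variables have at most $(100N/v)^v$ sign patterns.

## 2. Interval Partitions

For $B\subset U\subset I$, the *interval* $[B,U]$ consists of all $G$ with $B\subset G\subset U$. We call $B$ its bottom and $U$ its top. Two intervals $[B,U]$ and $[B',U']$ are disjoint if and only if
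$$|B\setminus U'|+|B'\setminus U|\ge1. \tag{2.1}$$
A *$\delta$-partition* is a partition of $2^I$ into intervals whose bottoms have size at most $\delta$. Such partitions describe the nondegenerate violator spaces of dimension at most $\delta$ [2]. The violators of $G\in[B,U]$ are the elements of $I\setminus U$.

Let $\mathcal N(m,\delta)$ be the class of problems such that $n=m$, $g_i(x)=-x_i$, $F$ is $C^\infty$ and strongly monotone with condition number at most $80\delta m$, and the combinatorial dimension is at most $\delta$. Put $\gamma=1/(4\delta)$ and define $p(B,U)\in R^m$ by
$$p_i(B,U)=\begin{cases}0,& i\in B,\\ \gamma,& i\in U\setminus B,\\ -1,& i\notin U.\end{cases}$$

**Theorem 2.1** *For every $\delta$-partition with $\delta\ge1$ there is a problem in $\mathcal N(m,\delta)$ with the following property. If $[B,U]$ is the interval containing $G$, then $x_G=p(B,U)$, the multiplier vector is $1_B$, and*
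$$F(x)=1_B+(x-x_G)/\gamma\quad\text{near }x_G. \tag{2.2}$$

*Proof.* Take two distinct intervals of the partition, with points $p=p(B,U)$ and $p'=p(B',U')$. Since $1_B^Tp=1_{B'}^Tp'=0$, (2.1) gives
$$(1_B-1_{B'})^T(p-p')=-1_B^Tp'-1_{B'}^Tp\ge1-2\delta\gamma=\tfrac12 .$$
Moreover $\|1_B-1_{B'}\|^2\le2\delta$ and $1\le\|p-p'\|^2\le2m$. Therefore
$$\|(p-\gamma1_B)-(p'-\gamma1_{B'})\|^2\le\|p-p'\|^2-\gamma+2\delta\gamma^2\le\Big(1-\frac1{16\delta m}\Big)\|p-p'\|^2 .$$

Let $q=1-1/(40\delta m)$, and choose $\varepsilon>0$ with $1-1/(32\delta m)\le q(1-4\varepsilon)$. On the ball of radius $2\varepsilon$ around each $p(B,U)$, let $S$ be the constant $p(B,U)-\gamma1_B$. Points in the balls around $p$ and $p'$ are at distance at least $(1-4\varepsilon)\|p-p'\|$, so $S$ is $q$-Lipschitz.

Extend $S$ by Kirszbraun's theorem, and convolve it with a smooth probability density supported in the ball of radius $\varepsilon$. The result, again called $S$, is smooth and $q$-Lipschitz, and it is unchanged within distance $\varepsilon$ of each $p(B,U)$.

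Set $F(x)=(x-S(x))/\gamma$. This mapping is strongly monotone with modulus $(1-q)/\gamma$ and Lipschitz with constant $(1+q)/\gamma$. Its condition number is thus at most $80\delta m$.

For $G\in[B,U]$, the pair $(p(B,U),1_B)$ satisfies (1.2). This identifies $x_G$ and gives (2.2). In particular $x_B=x_G$, so the combinatorial dimension is at most $\delta$. $\square$

On these problems, everything a method receives from the subproblem $G$ is a fixed function of the interval containing $G$. Also, $x_G$ is feasible exactly when the top of that interval is $I$.

It therefore suffices to study *strategies* that query sets of size at most $r$, are told the containing interval, and try to reach the interval with top $I$. Where a method prescribes no next query, we let it query $\emptyset$.

**Example 2.1** For $m=3$ take the intervals
$$[\emptyset,\emptyset],\quad[\{1\},\{1,3\}],\quad[\{2\},\{1,2\}],\quad[\{3\},\{2,3\}],\quad[I,I].$$
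Starting from $\{1\}$, add the unique violated constraint and drop the inactive one. The working sets cycle through $\{1\},\{2\},\{3\}$. This cannot happen for a strictly convex program, where the optimal value rises at each exchange.

**Remark 2.1** *The problems of Theorem 2.1 have positive definite Jacobians, linearly independent constraints and strict complementarity. Thus the stationarity and regularity hypotheses of [20] hold for every subproblem. The lower bounds below come entirely from the choice of constraints.*

## 3. Lower Bounds

### 3.1 Deterministic methods

We show that an adversary who can resist $N$ queries can be turned into one who resists $2N$ queries, at a small additive cost in $\delta$. The tool is the following test, a variant of the fingerprint procedure of Kleitman and Winston [13]. The doubling scheme resembles the logarithmic method of Bentley and Saxe [1].

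Fix $\lambda\in(0,1)$ and put
$$k_\ell=\Big\lfloor\frac{\ell}{\log_2(1/\lambda)}\Big\rfloor+1 .$$

**Lemma 3.1** *Let $N=2^\ell$ and $s>0$, and let $U_1,\dots,U_N\subset I$ have size at most $s$. There is a $k_\ell$-partition whose intervals are labelled "pass" or "fail" so that*

*(i) the bottom of a pass interval is contained in no $U_j$;*

*(ii) the top of a fail interval has size less than $s/\lambda$.*

*Proof.* We describe a decision tree that tests elements for membership in $G$. Begin with $B=\emptyset$, and repeat the following step.

Let $J=\{j\mid B\subset U_j\}$. If $J$ is empty, stop and declare "pass". Otherwise let $Y$ be the set of elements that lie in at most $\lambda|J|$ of the sets $U_j$, $j\in J$. Note that $Y\cap B=\emptyset$. Test the elements of $Y$ in increasing order. If one is found in $G$, add it to $B$ and begin the next step. If none is found, stop and declare "fail".

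The sets $G$ reaching a given leaf form an interval. Its bottom is the final $B$, and its top omits exactly the elements found to be absent.

Each addition multiplies $|J|$ by at most $\lambda$, and $\lambda^{k_\ell}N<1$. Hence $|B|\le k_\ell$. Property (i) is the stopping rule. At a fail leaf the top lies in $I\setminus Y$. Each element of this set belongs to more than $\lambda|J|$ of the sets $U_j$, $j\in J$, whose sizes sum to at most $s|J|$. This proves (ii). $\square$

**Lemma 3.2** *Let $w_\ell=1+k_0+\dots+k_{\ell-1}$ and $r_\ell=r\lambda^{-\ell}$. For every deterministic strategy of width $r$ there is a $w_\ell$-partition for which the first $2^\ell$ answers have tops of size at most $r_\ell$. For $\ell\ge1$ the inequality is strict.*

*Proof.* We use induction on $\ell$, for all strategies simultaneously.

For $\ell=0$, let $G_1$ be the first query. Take the interval $[\emptyset,G_1]$, and group all other sets according to their least element outside $G_1$. These groups are intervals with one-element bottoms.

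Assume the assertion for $\ell$. Put $N=2^\ell$, and let $\mathcal A$ be a strategy. Choose a $w_\ell$-partition $\mathcal P$ for which the first $N$ answers $C_1,\dots,C_N$ have tops of size at most $r_\ell$. Apply Lemma 3.1 to these tops with $s=r_\ell$. By (i), no $C_j$ meets a pass interval.

For any $w_\ell$-partition $\mathcal P'$, let $\mathcal P*\mathcal P'$ consist of the nonempty sets among the following:

(a) the intervals $C_1,\dots,C_N$;

(b) the intersections $C\cap E$, where $C\in\mathcal P\setminus\{C_1,\dots,C_N\}$ and $E$ is a fail interval;

(c) the intersections $C'\cap E$, where $C'\in\mathcal P'$ and $E$ is a pass interval.

The sets in (a) and (b) partition the union of the fail intervals. Those in (c) partition the union of the pass intervals. The bottom of an intersection is the union of the two bottoms, so $\mathcal P*\mathcal P'$ is a $w_{\ell+1}$-partition. Whatever $\mathcal P'$ is, the first $N$ answers to $\mathcal A$ remain $C_1,\dots,C_N$.

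Define a strategy $\mathcal A'$ for an unknown partition $\mathcal P'$ as follows. It simulates the next $N$ queries of $\mathcal A$ against $\mathcal P*\mathcal P'$. It computes answers of types (a) and (b) by itself. It obtains an answer of type (c) by passing the query to $\mathcal P'$.

The strategy $\mathcal A'$ is deterministic, has width $r$, and makes at most $N$ queries. By the induction hypothesis, choose $\mathcal P'$ so that all answers to $\mathcal A'$ have tops of size at most $r_\ell$.

Among the first $2N$ answers to $\mathcal A$, those of types (a) and (c) now have tops of size at most $r_\ell<r_{\ell+1}$. Those of type (b) have tops of size less than $r_{\ell+1}$ by Lemma 3.1(ii). $\square$

**Theorem 3.1** *Let $\delta\ge4$ and $1\le r<m$, and put*
$$D=\Big\lfloor\min\Big\{\big(\delta\log_2(m/r)\big)^{1/3},\ \frac\delta2-1\Big\}\Big\rfloor .$$
*For every deterministic working-set method of width $r$ there is a problem in $\mathcal N(m,\delta)$ on which none of the first $2^D$ subproblems has a feasible solution. If $\delta\ge6$ and $r\le m/2$, then $D\ge\lfloor\delta^{1/3}\rfloor$.*

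*Proof.* For $D=0$ use the first case of Lemma 3.2. For $D\ge1$ take $\lambda=(r/m)^{1/D}$. Then $r_D=m$ and
$$w_D\le1+D+\frac{D^3}{2\log_2(m/r)}\le\delta .$$
Lemma 3.2 gives a $\delta$-partition for which none of the first $2^D$ tops equals $I$. Apply Theorem 2.1. The last assertion holds because $\delta/2-1\ge\delta^{1/3}$ for $\delta\ge6$. $\square$

In particular, let $r$ be the width $O(\delta^2)$ of Clarkson's algorithm and let $m=2r$. The number of variables and the condition number are then polynomial in $\delta$. An expected $O(\delta\ln\delta)$ subproblems suffice with randomization, while more than $2^{\lfloor\delta^{1/3}\rfloor}$ are required without it.

### 3.2 Randomized methods

**Theorem 3.2** *For every sufficiently large $\delta$ there is $m\le2\delta$ with the following property. For every randomized working-set method of width $r\le\delta+\delta^{1/4}$ there is a problem in $\mathcal N(m,\delta)$ on which, with probability at least $0.99$, none of the first*
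$$\exp\big((\delta\ln\delta)^{1/3}/200\big)$$
*subproblems has a feasible solution.*

The proof uses a random partition and the parameters
$$d=\Big\lfloor\frac{\delta^{1/3}}{40(\ln\delta)^{2/3}}\Big\rfloor,\qquad m=\delta+2d,\qquad u=40d\ln m,\qquad\theta=\frac um,\qquad\alpha=4d\theta u .$$
As $\delta\to\infty$ we have $\alpha\to1/10$. For large $\delta$ it follows that $d\ge\delta^{1/4}$, $\alpha\le1/8$, and
$$\sum_{i\ge1}(i+1)\alpha^i\le\frac12 . \tag{3.1}$$

We describe a working set $G$ by its complement $\tau=I\setminus G$. Every query then has $|\tau|\ge d$. For disjoint sets $\rho$ and $R$, define the *cell*
$$\langle\rho,R\rangle=\{\tau\mid\rho\subset\tau\subset\rho\cup R\},$$
and call $\rho$ its *base*. It corresponds to the interval $[I\setminus(\rho\cup R),\,I\setminus\rho]$. Thus we need $|\rho\cup R|\ge2d$ for every cell, and the strategy must reach the cell with base $\emptyset$.

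For each $\rho$ with $|\rho|<2d$, form $R(\rho)\subset I\setminus\rho$ by including each element with probability $\theta$. All these choices are independent. For $|\rho|\ge2d$ put $R(\rho)=\emptyset$.

Order the subsets of $I$ by increasing size, with a fixed rule for ties. Write $\rho\to\rho'$ if $\rho'$ strictly precedes $\rho$ and
$$\rho\setminus\rho'\subset R(\rho'),\qquad\rho'\setminus\rho\subset R(\rho). \tag{3.2}$$
Condition (3.2) says that $\langle\rho,R(\rho)\rangle$ and $\langle\rho',R(\rho')\rangle$ intersect.

Process the sets $\rho$ in this order. If $\rho$ belongs to a cell already constructed, skip it. Otherwise consider each earlier cell that meets $\langle\rho,R(\rho)\rangle$, with base $\rho'$ say. Then $\rho\to\rho'$. Also $\rho'\setminus\rho\ne\emptyset$, since otherwise that cell would contain $\rho$. Delete the least element of $\rho'\setminus\rho$ from $R(\rho)$. After all deletions a set $R^*(\rho)$ remains, and we add the cell $\langle\rho,R^*(\rho)\rangle$.

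The new cell is disjoint from all earlier ones, so the procedure always produces a partition. By induction along the order, the cell containing $\tau$ is determined by the family of sets reachable from $\tau$ (including $\tau$) and the values of $R$ on that family.

We shall use one counting fact. If $\rho\to\rho'$ and $i=|\rho\setminus\rho'|$, then $i\ge1$, $|\rho'\setminus\rho|\le i$ and $|\rho'|<2d$. Thus $|\rho|\le2d-1+i$. For given $\rho$ and $i$, the number of possible sets $\rho\setminus\rho'$ is therefore at most
$$\binom{2d-1+i}{i}\le(2d)^i. \tag{3.3}$$

**Lemma 3.3** *For large $\delta$, the construction gives a $\delta$-partition with probability at least $1/2$.*

*Proof.* Cells with $|\rho|\ge2d$ satisfy the requirement. Fix $\rho$ with $|\rho|<2d$. The mean of $|R(\rho)|$ lies between $0.9u$ and $u$. By Chernoff's bounds, $u/2\le|R(\rho)|\le2u$ except with probability at most $2e^{-u/13}$.

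Condition on such a value of $R(\rho)$. The number of edges leaving $\rho$ is then a sum of independent indicators, one for each $\rho'$. By (3.3) and (3.1), its mean is at most
$$\sum_{i\ge1}(2d\theta)^i\sum_{f=0}^i(2u)^f\le\sum_{i\ge1}(i+1)\alpha^i\le\frac12 .$$
Such a sum is at least an integer $t$ with probability at most $2^{-t}/t!$. Hence there are at most $u/4$ edges, except with probability at most $e^{-u/13}$.

There are at most $m^{2d}$ choices of $\rho$, and $3m^{2d}e^{-u/13}\to0$. Outside the exceptional events, each base $\rho$ with $|\rho|<2d$ loses at most $u/4$ elements. So $|R^*(\rho)|\ge u/4\ge2d$. $\square$

**Lemma 3.4** *For a fixed $\tau\ne\emptyset$, the probability that there is a directed path from $\tau$ to $\emptyset$ is at most $u^{-|\tau|}$.*

*Proof.* We bound the expected number of paths $\tau=\rho_0\to\dots\to\rho_\ell=\emptyset$. Write
$$D_t=\rho_{t-1}\setminus\rho_t,\qquad A_t=\rho_t\setminus\rho_{t-1},\qquad i_t=|D_t|,\qquad f_t=|A_t|,$$
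with $D_0=A_{\ell+1}=\emptyset$ and $i_0=0$. For $1\le t\le\ell$ we have $i_t\ge1$ and $0\le f_t\le i_t$. Also
$$\sum_{t=1}^\ell(i_t-f_t)=|\tau|.$$

The path requires $D_t\cup A_{t+1}\subset R(\rho_t)$ for every $t$. The sets $\rho_t$ are distinct, so its probability is at most
$$\prod_{t=1}^\ell\theta^{\,i_t+|A_t\setminus D_{t-1}|}.$$

Fix the numbers $i_t,f_t$ and choose the sets successively. By (3.3) there are at most $(2d)^{i_t}$ choices of $D_t$. Choosing $A_t\cap D_{t-1}$ first and then the rest of $A_t$, we get
$$\sum_{A_t}\theta^{|A_t\setminus D_{t-1}|}\le2^{i_{t-1}}u^{f_t}.$$
These paths thus contribute at most
$$\prod_{t=1}^\ell(4d\theta)^{i_t}u^{f_t}=u^{-|\tau|}\prod_{t=1}^\ell\alpha^{i_t}.$$
For each $i_t$ there are at most $i_t+1$ values of $f_t$. By (3.1), the total is at most $u^{-|\tau|}\sum_{\ell\ge1}2^{-\ell}=u^{-|\tau|}$. $\square$

*Proof of Theorem 3.2.* Fix the random choices of the method and run it on the random partition, whether or not this is a $\delta$-partition. After each query $\tau$, reveal all sets reachable from $\tau$ and their values of $R$. This information determines the answer. If $\tau$ lies in the cell with base $\emptyset$, then $\tau\to\emptyset$. It therefore suffices to bound the probability that $\emptyset$ is revealed.

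Consider a history in which the revealed family $\mathcal R$ does not contain $\emptyset$. This history occurs precisely when

(a) $R$ takes its recorded values on $\mathcal R$, and

(b) no edge leaves $\mathcal R$.

Given (a), condition (b) is a decreasing event in the independent bits that define $R$ outside $\mathcal R$.

The history determines the next query $\tau$. Since no edge leaves $\mathcal R$, a path from $\tau$ to $\emptyset$ must avoid $\mathcal R$ entirely. The existence of such a path is an increasing event in the same bits. By Harris's inequality and Lemma 3.4, its conditional probability is at most $u^{-d}$.

Thus $Q$ queries succeed with probability at most $Qu^{-d}$. This remains true after averaging over the random choices of the method. By Lemma 3.3, there is a $\delta$-partition on which the success probability is at most $2Qu^{-d}$. Finally,
$$d\ln u\ge d\ln d=\big(1/120-o(1)\big)(\delta\ln\delta)^{1/3}.$$
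For the stated $Q$, the bound $2Qu^{-d}$ therefore tends to zero. Theorem 2.1 completes the proof. $\square$

**Remark 3.1** *If $r\ge\delta$, both theorems apply to approximate solutions, with one subproblem fewer. The coordinates of $x^*$ are $0$ or $\gamma$. A point within distance less than $1/(8\delta)$ of $x^*$ therefore identifies the active set, and one further subproblem finishes.*

The proofs use only the partitions. They give the following statement in the model of [8], where a test asks whether a constraint violates a set of size at most $\delta$.

**Corollary 3.1** *For large $\delta$, a randomized algorithm that finds a basis with probability at least $1/2$ in every violator space of dimension at most $\delta$ on at most $2\delta$ constraints needs $\exp(\Omega((\delta\ln\delta)^{1/3}))$ violation tests in the worst case.*

*Proof.* One interval query answers a violation test. Querying the output basis reaches the interval with top $I$. Apply the proof of Theorem 3.2. $\square$

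## 4. Two Polynomial Algorithms

### 4.1 Gradient mappings

Let $X=R^m_+$ and $F=\nabla f$. Here the multiplier vector of a subproblem is $F(x_G)$, and it has at most $\delta$ nonzero entries.

**Algorithm 4.1** (Greedy exchange)

**Step 0.** Set $G=\emptyset$ and $t=0$.

**Step 1.** Compute $x^t=x_G$ and $z^t=F(x^t)$. If $x^t\ge0$, stop.

**Step 2.** Choose $h$ minimizing $x^t_h$. Set $G:=\operatorname{supp}z^t\cup\{h\}$ and $t:=t+1$, and return to Step 1.

The next estimate is the standard one for fully corrective greedy selection (cf. [19]). We prove it to make the comparison exact.

**Theorem 4.1** *Let $X=R^m_+$, and let $F=\nabla f$ be strongly monotone with condition number $\kappa$. If the combinatorial dimension is at most $\delta$, where $\delta\ge1$, then Algorithm 4.1 has width $\delta+1$ and*
$$\|x^t-x^*\|\le\kappa\Big(1-\frac1{\kappa\delta}\Big)^{t/2}\|x^0-x^*\|.$$

*Proof.* Let $\kappa=L/\mu$, and let $\varphi$ be the convex conjugate of $f$. It is $1/L$-strongly convex, and $\nabla\varphi=F^{-1}$ is $1/\mu$-Lipschitz. By (1.2), $z^t$ minimizes $\varphi$ over the nonnegative vectors supported in the current working set.

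Put $z^*=F(x^*)$, $e_t=\varphi(z^t)-\varphi(z^*)$ and $v=-x^t_h$. Increasing the coordinate $z^t_h$ by $\mu v$ shows that $e_{t+1}\le e_t-\mu v^2/2$. Strong convexity gives
$$-e_t\ge\sum_i\Big[x^t_i(z^*_i-z^t_i)+\frac{(z^*_i-z^t_i)^2}{2L}\Big].$$
By complementarity, a term can be negative only if $z^t_i=0<z^*_i$. There are at most $\delta$ such terms, each at least $-Lv^2/2$. Hence $e_{t+1}\le(1-1/(\kappa\delta))e_t$.

The assertion now follows from
$$e_0=f(x^*)-f(x^0)\le\tfrac L2\|x^*-x^0\|^2,\qquad\mu^2\|x^t-x^*\|^2\le\|z^t-z^*\|^2\le2Le_t .\qquad\square$$

**Remark 4.1** *The hard problems of Section 3 have $\kappa\le80\delta m$ and $\|x_\emptyset-x^*\|\le\sqrt{2m}$. For a gradient mapping with these bounds, Algorithm 4.1 reaches accuracy $1/(8\delta)$ in $O(\delta^2m\ln(\delta m))$ subproblems. By Remark 3.1, no comparable method exists for monotone mappings, with or without randomization.*

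### 4.2 Width large compared with the number of variables

We return to arbitrary convex constraints in $R^n$, with no VC-dimension hypothesis and no bound on the condition number. Random sampling will be replaced by a fixed family of sets with a geometric overlap property, in the spirit of Fox et al. [6].

**Lemma 4.1** *Let $m\ge2$, $600n^3\ln m\le r\le m$ and $Q=\lceil2400n^2(m/r)\ln m\rceil$. There are sets $S_1,\dots,S_Q\subset\{1,\dots,2m\}$ of size at most $r$ with the following property. For any $y_1,\dots,y_Q\in R^n$ there is $c\in\operatorname{conv}\{y_1,\dots,y_Q\}$ such that*
$$c\in\operatorname{conv}\{y_j\mid s\in S_j\} \tag{4.1}$$
*fails for fewer than $m/(3n)$ indices $s$.*

*Proof.* Put each $s$ into each $S_j$ independently with probability $p=r/(4m)$. Since $Q\le5m$, the probability that some $|S_j|$ exceeds $r$ is at most $5me^{-r/6}<1/4$.

Let $b=\lceil m/(3n)\rceil$. Suppose that for some points $y_j$ and their centerpoint $c$, (4.1) fails for $b$ indices $s$. For each of these choose $a_s\ne0$ such that $a_s^T(y_j-c)<0$ whenever $s\in S_j$. By the centerpoint property, at least $bQ/(n+1)$ of the pairs $(s,j)$ satisfy $a_s^T(y_j-c)\ge0$. All these pairs have $s\notin S_j$.

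The signs in question belong to $bQ$ quadratic polynomials in the $n(b+Q)$ coordinates of the vectors $a_s$ and $y_j-c$. Since $b,Q\ge2n$, the sign pattern bound applies. The number of choices of the $b$ indices and of the pattern is at most
$$(2m)^b(100b)^{n(b+Q)}\le m^{10n(b+Q)}.$$

We have $pQ\ge600n^2\ln m$ and $pb\ge50n^2\ln m$. A fixed choice is therefore compatible with the random sets with probability at most
$$\exp\Big(-\frac{pbQ}{n+1}\Big)\le\exp\Big(-\frac{b\,(pQ)+Q\,(pb)}{4n}\Big)\le m^{-12n(b+Q)}.$$
The union bound is less than $1/4$, so suitable sets exist. $\square$

**Algorithm 4.2** (Deterministic reweighting)

**Step 0.** Fix the sets of Lemma 4.1, and put $w_i=1$ for all $i\in I$.

**Step 1.** Let $W=\sum_iw_i$. Assign disjoint blocks of $\lceil mw_i/W\rceil$ indices from $\{1,\dots,2m\}$ to the constraints $i$. Let $G_j$ consist of the constraints that own an index in $S_j$.

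**Step 2.** Compute $y_j=x_{G_j}$ for $j=1,\dots,Q$. If some $y_j$ is feasible, stop.

**Step 3.** Take $c$ as in Lemma 4.1. Double $w_i$ for every $i$ with $g_i(c)>0$, and return to Step 1.

**Theorem 4.2** *Let $F$ and the $g_i$ be as in Section 1, and let $m\ge2$ and $600n^3\ln m\le r\le m$. Algorithm 4.2 has width $r$ and finds $x^*$ after $O(n^3(m/r)\ln^2m)$ subproblems.*

*Proof.* Choose $B^*$ with $|B^*|\le n$ and $x_{B^*}=x^*$. Consider a round in which the algorithm does not stop. Since $x^*\in X_{G_j}$ and $y_j\ne x^*$, strong monotonicity gives
$$F(x^*)^T(x^*-y_j)>F(y_j)^T(x^*-y_j)\ge0 .$$
Thus $F(x^*)^T(c-x^*)<0$. By (1.1), $c$ violates a constraint in $B^*$.

If $g_i(c)>0$, then by convexity (4.1) fails for every index owned by $i$. The violated constraints therefore have total weight less than $W/(3n)$.

We finish with Clarkson's counting argument [4]. After $t$ such rounds, some weight in $B^*$ is at least $2^{t/n}$, while $W\le me^{t/(3n)}$. Hence $t\le3n\ln m$. Each round solves $Q$ subproblems. $\square$

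**Remark 4.2** *Theorem 4.2 counts subproblems only. We do not claim that the sets $S_j$ or the centerpoints can be computed in polynomial time.*

## 5. Conclusion

For strongly monotone variational inequalities, a bound $\delta$ on the number of necessary constraints does not make these constraints easy to find from subproblem solutions. Randomized methods of width $O(\delta^2)$ are efficient. Deterministic methods need superpolynomially many subproblems in $\delta$ even at width $m/2$, and randomized methods do so at width $\delta+\delta^{1/4}$. Both obstacles occur for smooth, polynomially conditioned mappings on an orthant. At the same conditioning and accuracy, neither occurs for gradients. The deterministic obstacle also disappears once the width is at least $600n^3\ln m$.

The lower bounds concern working-set methods only. If $F$ may be evaluated freely, the projection method solves the hard problems to the accuracy of Remark 3.1 in polynomially many steps.

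Three questions remain open here. We do not know whether the exponent $1/3$ can be improved. We have no lower bound for randomized methods of width between $2\delta$ and $\delta^2$. Finally, our bounds do not cover methods of width $n+1$ in $R^n$, because the hard problems have $n=m$. That case is related to the search for the sink of a unique sink orientation [18] and to the subexponential algorithms of [11, 16]. The number of necessary constraints also governs the scenario approach to variational inequalities [17], where the same selection problem arises.
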